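# The Sample Size Needed for Uniformly Consistent Selection of Variables in Normal Multivariate Regression with Linear Precision Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study selection of explanatory variables in a normal multivariate regression model with $n$ observations, $p$ responses and $k$ explanatory variables. The inverse covariance matrix is assumed to lie in a given linear space $L$, and error probabilities must be small uniformly over this structure. For every $L$ we identify an integer $u(L)$ such that sufficiently strong variables can be selected, whatever the true subset, if and only if $n-k\ge u(L)$. KOO methods attain this threshold. Up to a factor $O(\log p)$, it equals the rank needed to solve all feasible semidefinite systems with constraints in $L$. Suppose next that $k/n\to c_2<1$, $p$ is at most polynomial in $n$, and the noncentralities are at least of order $np$. Then a KOO method is consistent if $u(L)\le n^{1-\gamma}$ for some $\gamma>0$, and no method is uniformly consistent if $u(L)>n$. For Gaussian graphical structures the threshold is polynomially equivalent to treewidth. For a square lattice it is of order $\sqrt p$, although the maximum likelihood estimator exists with three residual degrees of freedom.

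*AMS 2000 subject classification:* primary 62H12; secondary 62C20, 62J05

*Key Words and Phrases:* Consistency property, Covariance structures, Gram dimension, KOO methods, Maximum likelihood threshold, Treewidth.

## 1. Introduction

Let $\mathbf Y:n\times p$ and $\mathbf X:n\times k$ be the observation matrices of $p$ response variables and $k$ explanatory variables, with $\mathrm{rank}(\mathbf X)=k<n$. We assume the model

$$\mathbf Y\sim \mathrm N_{n\times p}(\mathbf X\Theta,\ \Sigma\otimes I_n),\qquad \Theta=(\theta_1,\dots,\theta_k)', \tag{1.1}$$

and wish to find the true set $\boldsymbol j_*=\{j\mid\theta_j\ne0\}$. The knock-one-out (KOO) method, which goes back to Zhao et al. (1986) and Nishii et al. (1988), avoids a search over all subsets. It keeps a variable when deleting it from the full model worsens the fit by more than a threshold.

For unrestricted $\Sigma$, consistency of KOO methods was proved by Oda and Yanagihara (2020) and Bai et al. (2023), among others. Their statistics require $n-k\ge p$. Oda (2020) allows $p>n$ by using scalar or ridge weights in a $C_p$ criterion. Fujikoshi and Sakurai (2022), extending Sakurai and Fujikoshi (2020), impose a covariance structure instead. They treat the spherical, diagonal and uniform structures, with $p$ and $k$ at most proportional to $n$ and noncentralities of order $np$, and they leave the autoregressive structure open. Their results need no bound on the condition number of $\Sigma$.

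This raises the question of which structures allow such a guarantee, and how many observations each one needs. We consider all structures of the form

$$\Sigma^{-1}\in L, \tag{1.2}$$

where $L$ is a known linear space of symmetric matrices containing a positive definite matrix (Anderson (1970)). The three structures above and all Gaussian graphical models have this form, and autoregressive structures are contained in banded ones.

The usual measure of sample size for (1.2) is the maximum likelihood threshold, the least $n-k$ for which the maximum likelihood estimator exists almost surely. See Buhl (1993), Uhler (2012), Gross and Sullivant (2018), Blekherman and Sinn (2019) and Bernstein et al. (2023). Buhl bounded it for a graph by the treewidth plus one. Gross and Sullivant showed that it is at most 4 for planar graphs and at most 3 for square lattices.

In this paper we show that selection which is reliable uniformly over (1.2) is governed by a different number $u(L)$, defined in Section 2.

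1. The error probability can be made uniformly small, over all true subsets with sufficiently large noncentralities, if and only if $n-k\ge u(L)$. The KOO method based on a general information criterion attains this threshold (Theorem 4.1).
2. Up to a logarithmic factor, $u(L)$ equals the Gram dimension of $L$. It is also determined, to the same accuracy, by a count of parameters per dimension on certain null spaces (Theorem 4.2).
3. If $n-k$ exceeds $u(L)p^{o(1)}+C\log n$, a KOO method is consistent at the signal strength $np$ used by Fujikoshi and Sakurai (2022), even when $p$ is much larger than $n$ (Theorems 5.1 and 5.2).
4. The thresholds of a family of graphs are bounded if and only if the treewidths are bounded (Theorem 6.1).

The paper is organized as follows. Section 2 introduces the indices of a structure. Section 3 gives the KOO statistics and a reduction to a testing problem. The exact threshold is derived in Section 4, high-dimensional consistency in Section 5, and the results for graphs in Section 6. Section 7 contains concluding remarks.

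## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $A\preceq B$ for the positive semidefinite order. The letters $C,c,C_0,c_0$ denote positive absolute constants; $C$ and $c$ may change from line to line. Let $q=\dim L$ and $L_+=\{K\in L\mid K\succeq0\}$. For a subspace $U\subset\mathbb R^p$, let $L|_U$ be the space of restrictions to $U$ of the quadratic forms in $L$.

Since $L$ contains a positive definite matrix, semidefinite duality gives

$$\{\phi\in L^*\mid\phi\ge0\text{ on }L_+\}=\{K\mapsto\mathrm{tr}\,KS\mid S\succeq0\}. \tag{2.1}$$

This cone is closed and has interior points.

A *copy* of $L$ is a space $A'LA$ with $A$ nonsingular. A *limit* of $L$ is a limit of copies, in the Grassmannian of $q$-dimensional spaces, that contains a positive definite matrix. We use four indices, each of which is the same for all copies.

(1) The *generic completion rank* $r(L)$ is the least $m$ such that $K\mapsto KV$ is injective on $L$ for some, and hence almost every, $V:p\times m$. It is an upper bound for the maximum likelihood threshold (Uhler (2012), Blekherman and Sinn (2019)).

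(2) The *uniform threshold* is
$$u(L)=\max\{r(\tilde L)\mid\tilde L\text{ is a limit of }L\}.$$

(3) The *Gram dimension* $g(L)$ is the least $g$ such that for every $S\succeq0$ there is $V:p\times g$ with $\mathrm{tr}\,KS=\mathrm{tr}\,V'KV$ for all $K\in L$. For graphs it was introduced by Laurent and Varvitsiotis (2014).

(4) Let $\mathcal U$ be the smallest family of subspaces that contains $\mathbb R^p$ and, together with $U$, contains the null space of every positive semidefinite member of $L|_U$. These are the subspaces of facial reduction (Borwein and Wolkowicz (1981)). The *density* of $L$ is
$$\tau(L)=\max_{\{0\}\ne U\in\mathcal U}\frac{\dim L|_U}{\dim U}.$$

**Lemma 2.1.** *We have $u(L)\le g(L)\le\{2\tau(L)+1\}\log_2(2p)$.*

*Proof.* Let copies $L_i$ tend to a limit $\tilde L$. Given $S\succeq0$, choose $V_i:p\times g(L)$ representing $S$ on $L_i$. The $V_i$ are bounded, because some $K_i\in L_i$ converge to a positive definite matrix. Passing to a subsequence gives $g(\tilde L)\le g(L)$.

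The map sending $V:p\times g(\tilde L)$ to the functional $K\mapsto\mathrm{tr}\,V'KV$ covers the cone (2.1) for $\tilde L$. By Sard's theorem its derivative is onto at some $V$. This means that $KV=0$ implies $K=0$. Thus $r(\tilde L)\le g(\tilde L)$, and the first inequality follows.

For the second we use a halving argument, in the spirit of iterated rounding (Beck and Fiala (1981)). Put $w=\lfloor2\tau\rfloor+1$. Let $S\succeq0$ have range in $U\in\mathcal U$, where $U\neq\{0\}$. Consider representations

$$\mathrm{tr}\,KS=\mathrm{tr}\,V'KV+\mathrm{tr}\,KS_1\qquad(K\in L),$$

in which $V:p\times w$ has columns in $U$, and $S_1\succeq0$ has range in some $U_1\in\mathcal U$ with $U_1\subset U$. One such representation has $V=0$. Choose one with $\dim U_1$ minimal. We claim that $\dim U_1<\frac12\dim U$.

Suppose not. The space $L_0=\{B\in L|_U\mid B|_{U_1}=0\}$ has dimension at most $\tau\dim U<w\dim U_1$. Hence there is a nonzero $Z:p\times w$ with columns in $U_1$ such that $\mathrm{tr}\,V'BZ=0$ for all $B\in L_0$. For every $t$, the functional

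$$\phi_t(B)=\mathrm{tr}\,BS-\mathrm{tr}(V+tZ)'B(V+tZ)$$

vanishes on $L_0$, so it is a functional on $L|_{U_1}$.

At $t=0$ it lies in the cone (2.1) for $L|_{U_1}$. For large $t$ it is negative at a positive definite matrix. Therefore some $\phi_t$ lies on the boundary of the cone. This $\phi_t$ is represented by some $S_2\succeq0$ with range in $U_1$, and it vanishes at a nonzero positive semidefinite $K\in L|_{U_1}$. The range of $S_2$ then lies in the null space of $K$, which contradicts minimality.

Starting from $U=\mathbb R^p$, at most $\log_2(2p)$ applications of the claim reduce the remainder to zero. Each uses $w$ columns. □

## 3. Approach to Consistencies of KOO Methods

Let $\boldsymbol\omega=\{1,\dots,k\}$, and let $P_{\boldsymbol j}$ be the projection onto the columns of $\mathbf X$ indexed by $\boldsymbol j$. Write $P_{\boldsymbol\omega}-P_{\boldsymbol\omega\setminus j}=a_ja_j'$ and put

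$$z_j=\mathbf Y'a_j,\qquad W=\mathbf Y'(I_n-P_{\boldsymbol\omega})\mathbf Y.$$

Then $z_j\sim\mathrm N_p(\mu_j,\Sigma)$, where $\mu_j$ is a nonzero multiple of $\theta_j$. Also $W=EE'$, where $E$ has $n-k$ independent $\mathrm N_p(0,\Sigma)$ columns. The noncentrality of the $j$th variable is $\delta_j^2=\mu_j'\Sigma^{-1}\mu_j$.

We consider two KOO methods, each with a constant $d>0$. Put

$$F(W)=\inf_{0\prec K\in L}\{-n\log|K|+\mathrm{tr}\,KW\}.$$

The method based on the general information criterion, with penalty $d$ per parameter, selects

$$\{j\mid G_j>dp\},\qquad G_j=F(W+z_jz_j')-F(W). \tag{3.1}$$

The second method follows the union-intersection principle of Roy (1953). It selects

$$\{j\mid T_j>d\},\qquad T_j=\sup\{z_j'Kz_j\mid K\in L_+,\ \mathrm{tr}\,KW\le1\}. \tag{3.2}$$

Each $T_j$ is the value of a semidefinite program. For unrestricted $\Sigma$ it equals $z_j'W^{-1}z_j$. For the spherical structure it equals $\|z_j\|^2/\mathrm{tr}\,W$, the ratio used by Fujikoshi and Sakurai (2022).

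Replacing $\mathbf Y$ by $\mathbf Y\Sigma^{-1/2}$ and $L$ by $\Sigma^{1/2}L\Sigma^{1/2}$ changes none of $G_j$, $T_j$ and $\delta_j$. So in bounding their error probabilities we may take $\Sigma=I_p\in L$, provided that the bounds hold for all copies. In these coordinates define

$$\lambda=\lambda(L,E)=\min\{\mathrm{tr}\,KW\mid K\in L_+,\ \mathrm{tr}\,K=1\}.$$

If $\lambda>0$, then

$$\frac{\|z_j\|^2}{\mathrm{tr}\,W}\le T_j\le\frac1\lambda\max_{K\in L_+,\,\mathrm{tr}K=1}z_j'Kz_j\le\frac{\|z_j\|^2}{\lambda}, \tag{3.3}$$

$$n\log\Big(1+\frac{\|z_j\|^2}{\mathrm{tr}\,W}\Big)\le G_j\le\frac{np\|z_j\|^2}{\lambda}. \tag{3.4}$$

The inequalities (3.3) are immediate. For (3.4), note that the infimum defining $F(W)$ is attained at some $\hat K$, and that $\mathrm{tr}\,BW=n\,\mathrm{tr}\,B\hat K^{-1}$ for all $B\in L$. Taking $B=\hat K$ and $B=I_p$ gives

$$(n/\mathrm{tr}\,W)I_p\preceq\hat K\preceq(np/\lambda)I_p.$$

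Evaluating at $\hat K$ gives $G_j\le z_j'\hat Kz_j$. Replacing $W$ by $n\hat K^{-1}$ and minimizing over all positive definite matrices gives $G_j\ge n\log(1+z_j'\hat Kz_j/n)$. This proves (3.4).

For $1\le s\le k$, define the minimax error probability

$$R_s(\Delta)=\inf_{\hat{\boldsymbol j}}\ \sup\ \Pr(\hat{\boldsymbol j}\ne\boldsymbol j_*).$$

The infimum is over all selection methods, possibly randomized. The supremum is over all $\Sigma$ satisfying (1.2) and all $\Theta$ with $|\boldsymbol j_*|\le s$ and $\delta_j^2\ge\Delta$ for $j\in\boldsymbol j_*$.

Lower bounds come from a testing problem. We observe $z\sim\mathrm N_p(\mu,K^{-1})$ and an independent matrix $E$ with $m\ge1$ independent $\mathrm N_p(0,K^{-1})$ columns, where $0\prec K\in L$. Put

$$\beta(L,m)=\inf_{\Delta>0}\ \inf_{0\le\psi\le1}\Big\{\sup_{\mu=0,\,K}\mathrm E\,\psi(z,E)+\sup_{\mu'K\mu>\Delta}\mathrm E\,[1-\psi(z,E)]\Big\}.$$

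We use two standard facts.

- **(F1)** Every sequence of tests has a weak-$*$ convergent subsequence. Expectations converge along it under densities that converge in $L^1$.
- **(F2)** If $\zeta$ is a nondegenerate normal vector independent of $(\xi_1,\xi_2)$, the total variation distance between $(\xi_1+b\zeta,\xi_2)$ and $(b\zeta,\xi_2)$ tends to zero as $b\to\infty$.

**Lemma 3.1.** (1) *$2R_s(\Delta)\ge\beta(L,n-s)$ for every $\Delta$.*

(2) *$\beta(\tilde L,m)\le\beta(L,m)$ whenever $\tilde L$ is a subspace of a limit of $L$ and contains a positive definite matrix.*

(3) *$\beta(L|_U,m)\le\beta(L,m)$ for every nonzero $U\in\mathcal U$.*

*Proof.* (1) Let $\theta_j=0$ for $j>s$, and give $\theta_1,\dots,\theta_{s-1}$ independent $\mathrm N_p(0,b^2I_p)$ distributions. With $P=P_{\{1,\dots,s-1\}}$, the matrix $(I_n-P)\mathbf Y$ is equivalent to $(z,E)$ with $m=n-s$. Here $\mu'K\mu$ is a fixed positive multiple of $\delta_s^2$.

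By (F2), $P\mathbf Y$ can be replaced by an independent matrix of known distribution, with an error that vanishes as $b\to\infty$ for each fixed $(\theta_s,\Sigma)$. Also $\delta_1^2,\dots,\delta_{s-1}^2\to\infty$ in probability. Apply a selection method to the modified data, and reject when it selects the $s$th variable. By (F1) we obtain a limiting test, each of whose two errors is at most the maximal error of the method.

(2) A test for $L$ gives a test with the same errors for every copy. Along a convergent sequence of copies, each parameter of $\tilde L$ is a limit of parameters of these copies. Now apply (F1).

(3) By iteration it suffices to treat $U=\ker K$ with $0\ne K\in L_+$. Choose coordinates in which $K=\mathrm{diag}(0,I)$, and put $D_\varepsilon=\mathrm{diag}(I,\varepsilon I)$. Any limit point of $D_\varepsilon LD_\varepsilon$ as $\varepsilon\to0$ contains all matrices $\mathrm{diag}(A,aI)$ with $A\in L|_U$ and $a\in\mathbb R$. A test for this block structure gives a test for $L|_U$, by appending independent standard normal coordinates to the data. Now apply (2). □

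## 4. Exact Threshold under a Linear Precision Structure

In this section $n$, $p$, $k$ and $L$ are fixed. We first show that a suitable limit of $L$ contains an ordinary regression of one group of responses on the others.

**Lemma 4.1.** *Let $q\ge2$. There is a nonzero singular $K\in L_+$, with null space $U$, which has the following property. In coordinates where $K=\mathrm{diag}(0,I)$, the space $L$ has a limit*

$$L^K=\left\{\begin{pmatrix}A&\Gamma'\\ \Gamma&aI\end{pmatrix}\ \middle|\ A\in L|_U,\ \Gamma\in\mathcal G,\ a\in\mathbb R\right\}, \tag{4.1}$$

*where $\mathcal G$ is a linear space and $\Gamma'\Gamma\in L|_U$ for all $\Gamma\in\mathcal G$.*

*Proof.* Consider the extreme points $K$ of the compact convex set $\mathcal B=\{K\in L_+\mid\mathrm{tr}\,K=1\}$, and write $U=\ker K$. If $B\in L$ and $BU=0$, then $K\pm\varepsilon B\succeq0$ for small $\varepsilon$, so $B$ is a multiple of $K$. In particular $U\ne\{0\}$.

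The extreme points form a semialgebraic set. Partition it into finitely many smooth semialgebraic manifolds on which the rank of $K$ and $e=\dim L|_U$ are constant (Bochnak et al. (1998), Chapters 2 and 9).

Every $\phi\in L^*$ attains its minimum over $\mathcal B$ at an extreme point $K$. By (2.1), $\phi(B)=\phi(K)\,\mathrm{tr}\,B+\mathrm{tr}\,BS$ with $S\succeq0$ and $\mathrm{tr}\,KS=0$. The range of $S$ therefore lies in $U$, and the functionals minimized at $K$ lie in a space of dimension at most $e+1$. Counting dimensions, one of the manifolds, say $\mathcal M$, satisfies $\dim\mathcal M+e+1\ge q$.

Take $K\in\mathcal M$, with coordinates as in the statement. Along a smooth curve $K(t)$ through $K$ in the cone over $\mathcal M$, the rank is constant. Hence

$$K_{11}(t)=K_{12}(t)K_{22}(t)^{-1}K_{21}(t). \tag{4.2}$$

The first derivative of (4.2) shows that the tangent space of this cone lies in $L_0=\{B\in L\mid B_{11}=0\}$. The tangent space has dimension at least $q-e=\dim L_0$, so it equals $L_0$. The second derivative of (4.2) now shows that $B_{21}'B_{21}\in L|_U$ for every $B\in L_0$.

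Put $\mathcal G=\{B_{21}\mid B\in L_0\}$. As $\varepsilon\to0$, the matrices $D_\varepsilon BD_\varepsilon$ with $B\in L$, the matrices $\varepsilon^{-1}D_\varepsilon BD_\varepsilon$ with $B\in L_0$, and $\varepsilon^{-2}D_\varepsilon KD_\varepsilon$ yield the three parts of (4.1). Their dimensions add up to $q$, so $D_\varepsilon LD_\varepsilon\to L^K$. □

**Lemma 4.2.** *If $r(L)>m$, then $\beta(L,m)>0$. If $r(L)>m+1$, then $\beta(L,m)=1$.*

*Proof.* Let $N=m$ in the first case and $N=m+1$ in the second. We use induction on $p$. Since $r(L)>1$, we have $q\ge2$ and Lemma 4.1 applies. If $r(L|_U)>N$, the result follows from the induction hypothesis and Lemma 3.1(3). So assume $r(L|_U)\le N$.

For almost every matrix $V_1$ with $N$ columns in $U$, the map $A\mapsto AV_1$ is injective on $L|_U$. Then $\Gamma\mapsto\Gamma V_1$ is injective on $\mathcal G$, because $\Gamma V_1=0$ implies $\Gamma'\Gamma V_1=0$.

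Injectivity of $B\mapsto BV$ is an open condition on the space, so $r(L^K)\ge r(L)>N$. Thus for every $V_2$ there is a nonzero triple $(A,\Gamma,a)$ with

$$AV_1+\Gamma'V_2=0,\qquad\Gamma V_1+aV_2=0.$$

If $a=0$, the two injectivity properties force $\Gamma=0$ and $A=0$. Hence $a\ne0$ and $V_2\in\mathcal GV_1$. We conclude that

$$\Gamma\mapsto\Gamma V_1\ \text{ is a bijection from }\mathcal G\text{ onto }\mathbb R^{(p-\dim U)\times N}\text{ for almost every }V_1. \tag{4.3}$$

Choose the coordinates in $U$ so that $I\in L|_U$. Consider the model

$$y_1\sim\mathrm N(0,I),\qquad y_2\mid y_1\sim\mathrm N(\Gamma y_1,\sigma^2I),\qquad\Gamma\in\mathcal G,\ \sigma>0.$$

Its precision matrix has blocks $I+\sigma^{-2}\Gamma'\Gamma$, $-\sigma^{-2}\Gamma$ and $\sigma^{-2}I$, so it belongs to $L^K$. A mean $\mu=(0',\mu_2')'$ has noncentrality $\|\mu_2\|^2/\sigma^2$. Partition $E$ into $E_1,E_2$ and $z$ into $z^{(1)},z^{(2)}$ accordingly. Give $\Gamma$ a nondegenerate normal prior on $\mathcal G$ whose scale tends to infinity.

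Let $N=m+1$. Apply (4.3) to $V_1=(E_1,z^{(1)})$, and apply (F2) conditionally on $V_1$. For any fixed $\mu_2$ and $\sigma$, the total variation distance between the null and alternative mixtures tends to zero. Hence $\beta(L^K,m)=1$.

Let $N=m$. By (4.3) there is almost surely a unique $\hat\Gamma\in\mathcal G$ with $\hat\Gamma E_1=E_2$. The data are equivalent to $(E_1,z^{(1)},\hat\Gamma,v)$, where $v=z^{(2)}-\hat\Gamma z^{(1)}$. Neither $\hat\Gamma-\Gamma$ nor $v$ involves $\Gamma$, so by (F2) we may discard $\hat\Gamma$ in the limit. Given $(E_1,z^{(1)})$, we have

$$v\sim\mathrm N(\mu_2,\sigma^2Q),$$

where $Q\succeq I$ depends only on $(E_1,z^{(1)})$.

Under the null hypothesis take $\sigma=1$. Under the alternative take $\mu_2\sim\mathrm N(0,I)$ and let $\sigma\to0$. The noncentrality tends to infinity in probability, and the two conditional laws of $v$ become $\mathrm N(0,Q)$ and $\mathrm N(0,I)$. Their total variation distance is less than one, and so is its expectation. Hence $\beta(L^K,m)>0$.

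Lemma 3.1(2) completes the proof in both cases. □

Next suppose that $E$ has $m\ge u(L)$ independent standard normal columns. We claim that

$$\lim_{t\downarrow0}\ \sup_{L_1}\Pr\{\lambda(L_1,E)\le t\}=0, \tag{4.4}$$

where $L_1$ ranges over the copies of $L$ containing $I_p$. If not, there are such copies $L_i$ with $\Pr\{\lambda(L_i,E)\le1/i\}$ bounded away from zero. Pass to a subsequence converging to a limit $\tilde L$. Since $r(\tilde L)\le m$, we have $\lambda(\tilde L,E)>0$ almost surely. Compactness of the positive semidefinite matrices of trace one gives $\liminf\lambda(L_i,E)\ge\lambda(\tilde L,E)$. This is a contradiction.

By (3.3), (3.4) and (4.4), the statistics $T_j$ and $G_j$ with $j\notin\boldsymbol j_*$ are bounded in probability, uniformly in $\Sigma$. Those with $j\in\boldsymbol j_*$ tend to infinity in probability as $\delta_j\to\infty$, again uniformly. Combining this with Lemma 3.1(2) and Lemma 4.2, applied to a limit attaining $u(L)$, we obtain

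$$\beta(L,m)=0\iff m\ge u(L),\qquad\text{and}\qquad\beta(L,m)=1\ \text{ if }m+1<u(L). \tag{4.5}$$

Together with Lemma 3.1(1), this proves the following theorem.

**Theorem 4.1.** *Assume (1.1) and (1.2), with any design of rank $k<n$.*

(1) *If $n-k\ge u(L)$, then for each of the KOO methods (3.1) and (3.2) and each $\alpha>0$ there are finite $d$ and $\Delta$ with the following property. The error probability is at most $\alpha$ for all $\Sigma$ satisfying (1.2) and all $\Theta$ with $\min_{j\in\boldsymbol j_*}\delta_j^2\ge\Delta$.*

(2) *Let $1\le s\le k$. If $n-s<u(L)$, then $\inf_\Delta R_s(\Delta)>0$. If $n-s+1<u(L)$, then $R_s(\Delta)\ge1/2$ for every $\Delta$.*

*In particular, $\lim_{\Delta\to\infty}R_k(\Delta)=0$ if and only if $n-k\ge u(L)$.*

By (4.5) and Lemma 3.1, $u$ does not increase when $L$ is replaced by a subspace containing a positive definite matrix, or by $L|_U$ with $U\in\mathcal U$. Hence

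$$\dim L|_U\le r(L|_U)\dim U\le u(L)\dim U.$$

With Lemma 2.1 this gives a description of the threshold that involves no limits.

**Theorem 4.2.** *For every linear precision structure,*

$$\tau(L)\le u(L)\le g(L)\le\{2\tau(L)+1\}\log_2(2p).$$

## 5. Asymptotic Consistency under a Linear Precision Structure

The compactness argument for (4.4) gives no control as $p$ grows. We now obtain such control by bounding the metric entropy of $L_+$ in terms of $g=g(L)$ alone. Throughout, $p\ge3$ and $\ell=\log p$. In the lemmas we assume $I_p\in L$, and we use the distance

$$\rho(K,\tilde K)=\|K^{1/2}-\tilde K^{1/2}\|.$$

The first lemma combines duality with Maurey's sampling argument, as in Bourgain et al. (1989).

**Lemma 5.1.** *Let $J\subset\mathbb R^p$ have codimension $\nu$, with orthogonal projection $P_J$. The set*

$$\mathcal D=\{B\in L\mid\|B\|\le1,\ \|BP_J\|\le0.01\}$$

*can be partitioned into at most $\exp(Cg\nu\ell)$ classes of diameter at most $1/2$ in operator norm.*

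*Proof.* Let $S$ be symmetric with trace norm at most one. Represent its positive and negative parts by $V_+,V_-:p\times g$. Since $I_p\in L$, the pair $(V_+,V_-)$ has Frobenius norm at most one. Also

$$\mathrm{tr}\,BS=\mathrm{tr}\,V_+'BV_+-\mathrm{tr}\,V_-'BV_-\qquad(B\in L).$$

For $B\in\mathcal D$, projecting the columns of $V_\pm$ onto $J^\perp$ changes the right side by at most $0.02$. Rounding the projected pair to a $0.01$-net of the unit ball of $\mathbb R^{2g\nu}$ changes it by at most a further $0.02$. So there are at most $e^{Cg\nu}$ functionals $\xi$ such that each $B\mapsto\mathrm{tr}\,BS$ is within $0.04$ of one of them on $\mathcal D$.

Let $B_\xi$ maximize $\xi$ on $\mathcal D$. For all $B\in\mathcal D$ and all $S$ as above,

$$\mathrm{tr}\,BS\le\max_\xi\mathrm{tr}\,B_\xi S+0.08.$$

By separation, each $B\in\mathcal D$ is within $0.08$ of a convex combination of the $B_\xi$. Sample independently from this combination. By the matrix Hoeffding inequality (Tropp (2012), Theorem 1.3), the mean of $N$ draws deviates from it by more than $0.17$ with probability at most $2pe^{-cN}$. Hence $B$ is within $1/4$ of an average of $\lceil C\ell\rceil$ of the $B_\xi$. Counting these averages proves the lemma. □

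**Lemma 5.2.** *Let $J$ have codimension at most $\nu$. The set*

$$\{K\in L_+\mid\|K\|\le p^2,\ x'Kx\le\|x\|^2\text{ for }x\in J\}$$

*can be partitioned into at most $\exp(Cg\nu\ell^3)$ classes of $\rho$-diameter at most $C_0\ell$.*

*Proof.* Let $a_0=4^{13}$, and let $a_1$ be the least power of 4 not below $\max(p^2,a_0)$. For $a=a_1,a_1/4,\dots,a_0$ in turn, we refine the partition so that any $K,\tilde K$ in one class satisfy

$$K+aI\preceq(1+4800a^{-1/2})(\tilde K+aI). \tag{5.1}$$

Before the step for $a$ we have $K+4aI\preceq2(\tilde K+4aI)$. This is trivial for $a=a_1$, and otherwise it follows from the previous step. Hence $K+aI\preceq8(\tilde K+aI)$.

Fix $K_0$ in a class. Put $A=K_0+aI$ and $\bar K=A^{-1/2}KA^{-1/2}$. The matrices $\bar K$ lie in a copy of $L$ containing $I$, and $0\preceq\bar K\preceq8I$. On $\bar J=A^{1/2}J$ we have $y'\bar Ky\le\|y\|^2/a$. Therefore $\|\bar KP_{\bar J}\|\le(8/a)^{1/2}$.

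Suppose a subclass of the $\bar K$ has diameter $D\ge600a^{-1/2}$. Subtract one of its members and divide by $D$. Lemma 5.1 then applies, and splits the subclass into at most $\exp(Cg\nu\ell)$ parts of diameter at most $D/2$. After $O(\ell)$ splittings,

$$K-\tilde K\preceq600a^{-1/2}A\preceq4800a^{-1/2}(\tilde K+aI),$$

which is (5.1). There are $O(\ell)$ values of $a$, so the number of classes is as stated.

For $K,\tilde K$ in a final class, use

$$K^{1/2}-\tilde K^{1/2}=\frac1\pi\int_0^\infty t^{1/2}\{(\tilde K+tI)^{-1}-(K+tI)^{-1}\}\,dt.$$

The difference in braces has norm at most $1/t$ for $t\le a_0$. By (5.1) its norm is at most $Ct^{-3/2}$ for $a_0\le t\le a_1$. For $t\ge a_1$ it is at most $\|K-\tilde K\|t^{-2}\le Ca_1^{1/2}t^{-2}$. The integral is therefore $O(\ell)$. □

Lemma 5.2 concerns matrices that are small on a common subspace. To remove this restriction, we use the fact that a sum of members of $L_+$ dominates every summand. An approximation of the sum thus supplies one subspace for many matrices at once.

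**Lemma 5.3.** *Let $e^{H(t)}$ be the largest size of a subset of $\mathcal K_t=\{K\in L_+\mid\mathrm{tr}\,K\le t\}$ whose pairwise $\rho$-distances exceed one. Then*

$$H(t)\le gp\log(3t)\quad(t\ge1),\qquad H(t)\le g\,t\,e^{C\sqrt{\ell\log\ell}}\quad(1\le t\le p).$$

*Proof.* We have $\rho(K,\tilde K)^2\le\|K-\tilde K\|$, and $q\le gp$ by Theorem 4.2. A volume comparison in $L$ gives the first bound. This also gives the second for bounded $p$, so let $p$ be large.

Let $1\le t\le p$, and let $\mathcal P\subset\mathcal K_t$ attain $e^{H(t)}$. Put $b=4(C_0\ell)^2$, and let $M\ge2$ be an integer. Take a maximal separated subset $\mathcal N$ of $\mathcal K_{Mbt}$.

For $K_1,\dots,K_M\in\mathcal P$, the matrix $b(K_1+\dots+K_M)$ is within $\rho$-distance one of some $A\in\mathcal N$. Let $J_A$ be spanned by the eigenvectors of $A$ with eigenvalues at most one. Its codimension is at most $Mbt$. For $x\in J_A$ and each $i$,

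$$x'(bK_i)x\le x'b(K_1+\dots+K_M)x\le4\|x\|^2.$$

So each $bK_i/4$ lies in the set of Lemma 5.2 for $J_A$.

Distinct members of $(b/4)\mathcal P$ are more than $C_0\ell$ apart. Given $A$, there are therefore at most $\exp(CgMbt\ell^3)$ possibilities for each $K_i$. Counting all $M$-tuples,

$$MH(t)\le H(Mbt)+M\cdot CgMbt\ell^3.$$

With $h(t)=H(t)/t$, this reads

$$h(t)\le b\,h(Mbt)+CgMb\ell^3.$$

After at most $N=\lceil\ell/\log M\rceil$ iterations the argument is at least $p$, where the first bound gives $h\le g\log(3p)$. Thus $h(t)\le CgMb^{N+1}\ell^3$. Take $M=\lceil e^{\sqrt{\ell\log\ell}}\rceil$. □

We use the following form of Theorem 3.1 of Krahmer et al. (2014). Let $\mathcal A$ be a set of matrices with operator norm at most 1 and Frobenius norm at most $f$. Let $N(\varepsilon)$ be its covering number in operator norm, and let $D\ge1$ be an upper bound for $\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon$. For a standard normal vector $\zeta$ and $x>0$,

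$$\Pr\Big\{\sup_{A\in\mathcal A}\big|\|A\zeta\|^2-\mathrm E\|A\zeta\|^2\big|>CD(D+f)+x\Big\}\le2\exp\Big[-c\min\Big\{\frac{x^2},{(D+f)^2},\,x\Big\}\Big]. \tag{5.2}$$

The square roots of the members of $\mathcal K_1$ satisfy $\log N(\varepsilon)\le H(\varepsilon^{-2})$. Splitting the integral at $\varepsilon=p^{-1/2}$, Lemma 5.3 and Theorem 4.2 allow us to take

$$D^2=u(L)\,e^{C\sqrt{\ell\log\ell}}.$$

Let $m=n-k$. Apply (5.2) to the matrices $I_m\otimes K^{1/2}$ with $K\in L_+$ and $\mathrm{tr}\,K=1$, taking $f=\sqrt m$ and $x=m/4$. If $m\ge CD^2$, we get

$$\Pr(\lambda<m/2)\le2e^{-cm}.$$

Next apply (5.2) to the matrices $K^{1/2}$, with $f=1$. For $j\notin\boldsymbol j_*$,

$$\Pr\Big\{\max_{K\in L_+,\,\mathrm{tr}K=1}z_j'Kz_j>C(D^2+\log n)\Big\}\le2n^{-2}.$$

For a sufficiently large absolute constant $c_0$, put

$$\Lambda=u(L)\exp\big(c_0\sqrt{\log p\,\log\log p}\big)+c_0\log n. \tag{5.3}$$

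If $m\ge\Lambda$, the last two bounds and (3.3) give $\max_{j\notin\boldsymbol j_*}T_j\le\Lambda/m$, except with probability $C/n$.

For the true variables we have

$$\Pr(\|z_j\|<\delta_j/2)\le e^{-\delta_j^2/8},\qquad\Pr(\mathrm{tr}\,W>2mp)\le e^{-cmp}.$$

Suppose $\delta_j^2>8p\Lambda$ for all $j\in\boldsymbol j_*$. Then (3.3) gives $T_j\ge\delta_j^2/(8mp)$ for all these $j$, except with probability $C/n$. All the bounds hold for every copy of $L$. We have proved the following.

**Theorem 5.1.** *Assume (1.1) and (1.2) with $p\ge3$, and let $\Lambda$ be given by (5.3). If*

$$n-k\ge\Lambda,\qquad\frac{\Lambda}{n-k}\le d<\frac{\min_{j\in\boldsymbol j_*}\delta_j^2}{8(n-k)p},$$

*then the KOO method (3.2) selects $\boldsymbol j_*$ with probability at least $1-C/n$.*

Now let the structure and the design vary with $n$, and make the following assumptions.

A1: $n\to\infty$, $k/n\to c_2\in[0,1)$, and $3\le p\le n^\kappa$ for a fixed $\kappa$.

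A2: $\delta_j^2\ge\eta np$ for all $j\in\boldsymbol j_*$, where $\eta>0$ is fixed.

Under A1 we have $\Lambda\le u(L)n^{o(1)}$. Theorem 5.1 and Theorem 4.1(2) with $s=1$ give the next result.

**Theorem 5.2.** *Assume (1.1), (1.2) and* A1.

(1) *If $u(L)\le n^{1-\gamma}$ for a fixed $\gamma>0$, the KOO method (3.2) with any fixed $d\in(0,\eta/8)$ is consistent. This holds uniformly over the design, over $\Sigma$ in (1.2), and over $\Theta$ satisfying* A2.

(2) *If $u(L)>n$, every selection method has maximal error probability at least $1/2$ under* A2. *This remains true if there is at most one true variable and $\eta np$ is replaced by any finite sequence.*

## 6. Thresholds under Graphical and Autoregressive Structures

Let $G$ be a graph on the $p$ responses. Let $L_G$ consist of the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Write $u(G)=u(L_G)$, and let $\mathrm{tw}(G)$ be the treewidth. Laurent and Varvitsiotis (2014) showed that $g(L_G)\le\mathrm{tw}(G)+1$, so $u(G)\le\mathrm{tw}(G)+1$.

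First, $u$ does not increase on passing to a minor. Deleting an edge gives a subspace of $L_G$. Deleting the vertex $i$ gives the restriction of $L_G$ to the null space of $x_i^2$. Contracting the edge $ij$ gives its restriction to the null space of $(x_i-x_j)^2$. The remark before Theorem 4.2 covers all three operations.

Next consider the triangular graph $G_h$ with vertices $(a,b)$, where $a,b\ge0$ and $a+b\le h-1$. Its edges are those of the triangles $\{(a,b),(a+1,b),(a,b+1)\}$ with $a+b\le h-2$. Colin de Verdière (1998) used these graphs to relate eigenvalue multiplicities to treewidth. The form

$$\sum_{a+b\le h-2}(x_{a,b}-x_{a+1,b}-x_{a,b+1})^2$$

belongs to $L_{G_h}$. Its null space $U$ has dimension $h$, since the coordinates with $a+b=h-1$ are free and determine the others. For every $t$, it contains the vector $x(t)$ with entries $t^a(1-t)^b$.

Suppose a diagonal matrix $B=\mathrm{diag}(B_{ab})$ has $B|_U=0$. Then for all $t$ and $v$,

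$$0=x(t)'Bx(v)=\sum_{a,b}B_{ab}\,(tv)^a\{(1-t)(1-v)\}^b.$$

The pairs $(tv,(1-t)(1-v))$ cover an open set, so $B=0$. Hence $L_{G_h}|_U$ has dimension $h(h+1)/2$ and consists of all quadratic forms on $U$. Its generic completion rank is $h$, and so $u(G_h)\ge h$.

The $2h\times2h$ square lattice has $G_h$ as a minor. To see this, represent $(a,b)$ by the adjacent pair $\{(2a+b,b),(2a+b+1,b)\}$. Consequently no graph $G$ has a square lattice of side $2u(G)+2$ as a minor.

A graph without an $N\times N$ lattice minor has treewidth at most $CN^9(\log N)^C$ (Chuzhoy and Tan (2021)). If it is planar, its treewidth is at most $6N-5$ (Robertson et al. (1994)). Kelner et al. (2021) used lattice minors in a related way, to prove lower bounds for the preconditioned Lasso. Since the $N\times N$ lattice has treewidth $N$ for $N\ge2$, we obtain the following theorem.

**Theorem 6.1.** *The threshold $u(G)$ does not increase under taking minors, and the following bounds hold.*

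(1) *For every graph, $c\,\mathrm{tw}(G)^{1/10}\le u(G)\le\mathrm{tw}(G)+1$.*

(2) *For every planar graph, $u(G)\ge\{\mathrm{tw}(G)-7\}/12$.*

(3) *For the $N\times N$ lattice, $\lfloor N/2\rfloor\le u(G)\le N+1$.*

For responses on a square lattice, under A1 and A2, the KOO method is therefore consistent if $p\le n^{2-\gamma}$. No method is uniformly consistent if $p\ge(2n+2)^2$, although the information criterion is finite almost surely as soon as $n-k\ge3$.

The precision matrix of an autoregression of order $a$ has bandwidth $a$, also when the coefficients vary with time. The band graph has treewidth at most $a$. Thus, under A1 and A2, the method (3.2) for this graph is consistent under every autoregressive structure with $a\le n^{1-\gamma}$. This gives a consistent KOO method for the case left open by Fujikoshi and Sakurai (2022). Each of their three structures is simultaneously diagonalizable, and so has $u=g=1$.

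## 7. Concluding Remarks

Under normality, we determined for every linear precision structure the residual degrees of freedom needed for uniformly reliable selection, and showed that KOO methods need no more. The maximum likelihood threshold can be far smaller. The reason is that nearly singular members of a sparse structure can imitate an unrestricted covariance matrix of large dimension.

The lower bounds use such nearly singular matrices, so they do not apply when the condition number of $\Sigma$ is known to be bounded. For $u(L)\le n-k<\Lambda$ we proved that a finite noncentrality suffices, but gave no explicit bound on it. We do not claim that the factor $\exp(c_0\sqrt{\log p\log\log p})$, the signal condition in Theorem 5.1, or the exponent $1/10$ in Theorem 6.1 is best possible. The extension to non-normal errors also remains open.

## References

[1] Anderson, T. W. (1970). Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. In *Essays in Probability and Statistics*, 1–24, Univ. of North Carolina Press.

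[2] Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

[3] Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.*, **3**, 1–8.

[4] Bernstein, D. I., Gortler, S. J. and Theran, L. (2023). Maximum likelihood thresholds of generic linear concentration models. arXiv:2305.06280.

[5] Blekherman, G. and Sinn, R. (2019). Maximum likelihood threshold and generic completion rank of graphs. *Discrete Comput. Geom.*, **61**, 303–324.

[6] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

[7] Borwein, J. M. and Wolkowicz, H. (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.*, **83**, 495–530.

[8] Bourgain, J., Pajor, A., Szarek, S. J. and Tomczak-Jaegermann, N. (1989). On the duality problem for entropy numbers of operators. *Lecture Notes in Math.*, **1376**, 50–63.

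[9] Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scand. J. Statist.*, **20**, 263–270.

[10] Chuzhoy, J. and Tan, Z. (2021). Towards tight(er) bounds for the excluded grid theorem. *J. Combin. Theory Ser. B*, **146**, 219–265.

[11] Colin de Verdière, Y. (1998). Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory Ser. B*, **74**, 121–146.

[12] Fujikoshi, Y. and Sakurai, T. (2022). High-dimensional consistencies of KOO methods for selection of variables in multivariate linear regression models with covariance structures. *Hiroshima Statistical Research Group*, TR 22-07.

[13] Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli*, **24**, 386–407.

[14] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. In *62nd IEEE Symposium on Foundations of Computer Science*.

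[15] Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, **67**, 1877–1904.

[16] Laurent, M. and Varvitsiotis, A. (2014). A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.*, **145**, 291–325.

[17] Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

[18] Oda, R. (2020). Consistent variable selection criteria in multivariate linear regression even when dimension exceeds sample size. *Hiroshima Math. J.*, **50**, 339–374.

[19] Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Statist.*, **14**, 1386–1412.

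[20] Robertson, N., Seymour, P. and Thomas, R. (1994). Quickly excluding a planar graph. *J. Combin. Theory Ser. B*, **62**, 323–348.

[21] Roy, S. N. (1953). On a heuristic method of test construction and its use in multivariate analysis. *Ann. Math. Statist.*, **24**, 220–238.

[22] Sakurai, T. and Fujikoshi, Y. (2020). Exploring consistencies of information criterion and test-based criterion for high-dimensional multivariate regression models under three covariance structures. In *Recent Developments in Multivariate and Random Matrix Analysis*, 313–334, Springer.

[23] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**, 389–434.

[24] Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.*, **40**, 238–261.

[25] Zhao, L. C., Krishnaiah, P. R. and Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.
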